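# Asymptotic Capacity of Non-Coherent 1-Bit MIMO Channels with Symmetric Non-Gaussian Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian block fading with coherence time $T$ and $n_t\ge T$ transmit antennas, Yang and Combes showed that the non-coherent capacity with $n_r\to\infty$ one-bit receive antennas grows as $\frac{T-1}{4}\log n_r$, and that $T$ transmit antennas suffice. We determine how far these limits move when the i.i.d. real fading coefficients follow another symmetric law with all moments finite. For fixed $T$, $n_t$ and signal-to-noise ratio (SNR), the pre-log is exactly $\min\{\frac{n_t}{2},\frac{2^{T-1}-1}{2T}\}$ if the even cumulants of order at most $T$ are non-zero. Every non-Gaussian law in the class attains the second term once $n_t$ is large enough. We then let $T$ grow at fixed SNR, with $T^{1+\eta}\le n_r\le T^{1/\eta}$ for a fixed $\eta>0$, and find the capacity up to constant factors for every such non-Gaussian law and every $n_t$. If the fourth cumulant is non-zero, $n_r\le T^9$ and $n_t\ge T^{3/4}n_r^{1/4}$, the capacity has order $T^{3/4}n_r^{1/4}$, against $O(T\log T)$ for Gaussian fading.

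## I. Introduction

One-bit converters make very large receive arrays affordable, but they also make the channel hard to estimate. It is therefore natural to ask what such an array can deliver when the fading is unknown and changes every $T$ symbols.

For unquantized Rayleigh block fading, Marzetta and Hochwald [1] proved that more than $T$ transmit antennas are useless. Quantized vector channels were studied at low SNR in [2]. Yang and Combes [3], [4] treated the regime of many receive antennas through the Bayesian asymptotics of Clarke and Barron [5]. Their non-coherent 1-bit result is our point of comparison.

**Proposition 0** (Yang and Combes [3, Corollary 1 and Theorem 2]). *For i.i.d. real Gaussian fading, a fixed peak SNR and $n_t\ge T\ge2$, the capacity is achieved with $T$ transmit antennas, and*
$$C=\frac{T-1}{4}\log n_r+O(1),\qquad n_r\to\infty .$$

The reason is that a Gaussian output reveals only a correlation matrix. Non-Gaussian fading also produces higher-order cumulants. In independent component analysis, these are known to identify more sources than there are sensors from unquantized data [6], [7], and sample complexity bounds are given in [8]. We ask how much of this information survives one-bit quantization, and what rate it supports. Throughout, the fading is real, i.i.d. and symmetric, with all moments finite.

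First, we work in the regime of Proposition 0. If the even cumulants up to order $T$ are non-zero, we prove for all $n_t$ and $T\ge2$ that
$$C=\min\Big\{\frac{n_t}{2},\ \frac{2^{T-1}-1}{2T}\Big\}\log n_r+O(1).$$
A coherence time logarithmic in $n_t$ thus gives the coherent pre-log $n_t/2$. For $n_t$ large enough, the formula holds for every non-Gaussian law. The proof rests on the rank of a Jacobian, as does the high-SNR analysis of generic Gaussian block fading in [9]. The rank is given by an interpolation theorem. Its closest relatives are the dimension theorems for secant varieties of products of lines [10] and for restricted Boltzmann machines [11], which concern different maps.

Next, we let $n_r$ be polynomial in $T$, with exponent bounded away from one. For every non-Gaussian law and fixed SNR, the capacity is within constant factors of
$$\sup_{k}\ d_k\log\Big(1+\frac{T(n_r/T)^{1/k}}{d_k}\Big),\qquad d_k=\min\{n_t,T^{k-1}\},$$
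where $k$ runs over the orders of the non-zero cumulants. The lower bound uses an explicit scheme whose receiver averages products of $k$ output bits. The upper bound holds even without quantization.

Section II sets up the model. Sections III and IV treat the two regimes, and Section V discusses what remains open. The longer proofs are in the Appendix.

*Notations.* Logarithms are to base 2, $[T]:=\{1,\dots,T\}$, and $x^S:=\prod_{t\in S}x_t$. The Frobenius norm of a matrix or tensor is $\|\cdot\|_F$. The quadratic Wasserstein distance between the laws of two random vectors is $W_2$. A property holds for *generic* parameters if it holds outside the zero set of a non-zero polynomial. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

## II. Problem formulation

### A. Channel model

In each block, the receiver observes
$$Y=\operatorname{sign}(HX+Z)\in\{\pm1\}^{n_r\times T}.$$
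The noise entries are i.i.d. $\mathcal N(0,1)$. Each column of $X\in\mathbb R^{n_t\times T}$ has squared norm at most $\mathsf{snr}>0$. The matrix $H$ is unknown at both ends and is drawn afresh in every block, so the capacity is $C=\frac1T\max I(X;Y)$ bits per channel use.

The only change from [3] is the law $\mu$ of the i.i.d. entries of $H$. It is symmetric, has unit variance, and has all moments finite. Let $\kappa_k$ be its cumulants and
$$\mathcal A:=\{k:\kappa_k\ne0\}\subseteq\{2,4,6,\dots\}.$$
Marcinkiewicz's theorem [12] states that the exponential of a polynomial of degree above two is never a characteristic function. Hence $\mathcal A$ is infinite unless $\mu$ is Gaussian.

### B. Output distribution

Let $x_1,\dots,x_{n_t}\in\mathbb R^T$ be the *rows* of $X$. Given $X$, the receive antennas see independent copies of $y=\operatorname{sign}(u+z)$, where $u=\sum_jh_jx_j$. The $k$-th cumulant tensor of $u$ is $\kappa_kM_k(X)$, with
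$$M_k(X):=\sum_jx_j^{\otimes k}.$$

Let $\sigma(a):=\operatorname{erf}(a/\sqrt2)$ be the mean of $\operatorname{sign}(a+z_1)$. Then
$$F_S(X):=\mathbb E[y^S\mid X]=\mathbb E\prod_{t\in S}\sigma(u_t),\qquad p(y\mid X)=2^{-T}\sum_{S\subseteq[T]}F_S(X)\,y^S. \tag{1}$$
By symmetry, $F_S=0$ when $|S|$ is odd. The non-empty sets of even size define a smooth map $F$ into $\mathbb R^N$, where
$$N:=2^{T-1}-1 .$$

We use two standard bounds. The first is the covering argument of [13], and the second is the estimation argument of [3, Section V-A].

**Lemma 1.** *(a) Partition the inputs into $J$ cells. If the single-antenna output laws of any two inputs in a cell have divergence at most $\Delta$, then $TC\le\log J+n_r\Delta$. This also holds for the unquantized output $u+z$.*

*(b) Let $X$ be a function of a vector $b$ that is uniform on a cube of side $\ell$ in $\mathbb R^r$. If each coordinate of $b$ can be estimated from $Y$ with mean squared error at most $\Delta$, then $TC\ge\frac r2\log\frac{\ell^2}{2\pi e\Delta}$.*

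*Proof.* For (a), the index of the cell has entropy at most $\log J$. Given the cell, bound the mutual information by the divergence to the output law of one of its members. For (b), use $h(b\mid Y)\le\sum_ih(b_i-\hat b_i)\le\frac r2\log(2\pi e\Delta)$. ∎

## III. Fixed $T$: The capacity pre-log

### A. Rank of the output map

Let $\mathcal E_T$ be the span of the monomials $x^S$ with $|S|$ even and positive. Its dimension is $N$.

**Proposition 1.** *For all $T\ge2$, all $m\ge1$ and generic $x_1,\dots,x_m\in\mathbb R^T$, the linear map*
$$\mathcal E_T\ni f\mapsto(\nabla f(x_1),\dots,\nabla f(x_m))$$
*has rank $\min\{mT,N\}$.*

The proof is in Appendix A. Weak inputs transfer this result to the channel.

**Lemma 2.** *If $\kappa_k\ne0$ for all even $2\le k\le T$, the Jacobian of $F$ has rank $\min\{n_tT,N\}$ at some interior point of the input set.*

*Proof.* Put $P_S(X):=\sum_jx_j^S$, for $S$ non-empty and of even size. The Jacobian of $(P_S)_S$ is the transpose of the map in Proposition 1, so it has the stated rank at some $X$. The moment-cumulant formula reads
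$$\mathbb E\,u^S=\sum_{\pi}\prod_{B\in\pi}\kappa_{|B|}P_B(X),$$
where $\pi$ runs over the partitions of $S$ into blocks of even size. This change of variables is triangular with non-zero diagonal, so it preserves the rank.

By dominated convergence, $(\epsilon\sigma'(0))^{-|S|}F_S(\epsilon X)$ tends to $\mathbb E\,u^S$ as $\epsilon\to0$, together with its first derivatives in $X$. Hence $F$ has the stated rank at $\epsilon X$ for small $\epsilon>0$. ∎

When some cumulants vanish, additional antennas can compensate.

**Lemma 3.** *If $\mu$ is not Gaussian and $n_t\ge\lceil T/2\rceil N$, the Jacobian of $F$ has rank $N$ at some interior point of the input set.*

The proof is in Appendix B.

### B. Channel capacity

**Theorem 1.** *Fix $T\ge2$, $n_t\ge1$ and $\mathsf{snr}>0$. As $n_r\to\infty$,*
$$C\le\min\Big\{\frac{n_t}{2},\ \frac{2^{T-1}-1}{2T}\Big\}\log n_r+O(1). \tag{2}$$
*Equality holds in each of the following cases:*

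1. *$\kappa_k\neq0$ for all even $2\le k\le T$;*
2. *$\mu$ is not Gaussian and $n_t\ge\lceil T/2\rceil(2^{T-1}-1)$.*

*Proof.* Let $D:=\min\{n_tT,N\}$. On the compact input set, $p(y\mid X)$ is bounded away from zero, Lipschitz in $X$, and affine in $F(X)$. A grid of mesh $n_r^{-1/2}$, placed either on $X$ or on $F(X)$, gives $O(n_r^{D/2})$ cells. Within a cell, the $\chi^2$ bound gives divergence $O(1/n_r)$. Lemma 1(a) yields (2).

In both cases, $F$ has rank $D$ at an interior point, by Lemma 2 or Lemma 3. By the inverse function theorem, some input distribution makes $D$ of the coordinates $F_S(X)$ uniform on a fixed cube. The average of $y^S$ over the receive antennas estimates $F_S(X)$ with mean squared error at most $1/n_r$. Lemma 1(b) gives the matching bound. ∎

Since $N>\binom T2$ for $T\ge4$ and $N>T^2$ for $T\ge7$, each conclusion of Proposition 0 characterizes the Gaussian law within our class.

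**Corollary 1.** *For $T\ge4$, the pre-log equals $(T-1)/4$ for all $n_t\ge T$ if and only if $\mu$ is Gaussian. For $T\ge7$, $T$ transmit antennas achieve the capacity for all $n_t\ge T$ and all $n_r$ if and only if $\mu$ is Gaussian.*

**Remark 1.** Case 1 covers the binary, uniform and Laplace laws for every $T$. It also covers the multipath law $h=a_0g+\sum_{l=1}^La_l\cos\phi_l$, with $g$ Gaussian, independent uniform phases and $a_1\ne0$. Indeed, the product formula $J_0(\omega)=\prod_i(1-\omega^2/j_i^2)$ over the positive zeros of the Bessel function shows that no even cumulant of $\cos\phi$ vanishes. For these laws, $T=8$ and $n_t=16$ give the pre-log $127/16$, against $7/4$ for Gaussian fading.

## IV. Large $T$ regime

Theorem 1 does not say how many receive antennas are needed to see a gain. We now let $n_r$ be polynomial in $T$. Define
$$d_k:=\min\{n_t,T^{k-1}\},\qquad m_k:=T\Big(\frac{n_r}{T}\Big)^{1/k},\qquad R_k:=d_k\log\Big(1+\frac{m_k}{d_k}\Big),$$
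and $R:=\sup_{k\in\mathcal A}R_k$.

**Theorem 2.** *Fix a non-Gaussian $\mu$, $\mathsf{snr}>0$ and $\eta\in(0,1)$. For all large $T$, all $n_t\ge1$ and all $T^{1+\eta}\le n_r\le T^{1/\eta}$,*
$$C\asymp R .$$
*The constants and the threshold on $T$ depend only on $\mu$, $\mathsf{snr}$ and $\eta$. The same estimate holds for the unquantized channel.*

By data processing, it is enough to prove the lower bound with quantization and the upper bound without it. With $s_k:=\min\{d_k,m_k\}$, we have
$$s_k\le R_k\asymp s_k\log(2m_k/s_k). \tag{3}$$

### A. Lower bound

Fix $k^*\in\mathcal A$ with $k^*\ge\max\{4,1/\eta\}$. Then $m_{k^*}\le T^{k^*-1}$. Since $d\log(1+m/d)$ increases in both arguments, every $k>k^*$ satisfies
$$R_k\le n_t\log(1+m_{k^*}/n_t)\le2R_{k^*}.$$
Moreover, $R\asymp R_2\asymp n_t\log T$ when $n_t\le T$. It therefore suffices to prove $C\gtrsim R_k$ for a fixed $k\in\mathcal A$, assuming $n_t\ge T$ if $k\ge4$.

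*1) Input distribution.* For a small constant $c_0>0$, set
$$m:=\lceil c_0s_k\rceil,\quad \bar m:=\max\{m,T\},\quad \rho:=\sqrt{\bar m/m_k},\quad \epsilon^2:=\rho T/\bar m,\quad \delta^2:=\rho/\bar m .$$
We can make $\rho$ arbitrarily small by taking $c_0$ small and $T$ large.

The first $\tau:=\lfloor T/2\rfloor$ slots carry pilots and the others carry data. List the $(k-1)$-subsets of $[\tau]$ orbit by orbit under cyclic shifts, and keep the first $m$. A complete orbit covers all slots equally often, and a partial orbit covers a slot at most $k-1$ times. Thus each slot lies in at most $(k-1)(m/\tau+1)\lesssim\bar m/T$ chosen sets.

Each chosen set $S$ receives a group of $2^{k-2}$ antennas. They are indexed by sign patterns $e\in\{\pm1\}^S$, one from each pair $\{e,-e\}$. Antenna $(S,e)$ sends

- $\epsilon e_s$ in pilot slot $s\in S$, and zero in the other pilot slots;
- $\delta\,b_{S,t}\,e^S$ in data slot $t$.

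The symbols $b_{S,t}$ are i.i.d. uniform on $[-1,1]$. The power in each slot is $O(\rho)$. For small $c_0$ and large $T$, there are enough subsets and antennas, and the power constraint holds.

*2) Receiver.* Fix a chosen set $S$ and a data slot $t$. Put $V:=S\cup\{t\}$ and condition on all the symbols. Write the restriction of $u$ to $V$ as $a+v$, where $a$ comes from group $S$ and $v$ from the other groups.

We claim that the law of $v$ is invariant under every sign change of its coordinates. Since $k-1$ is odd, replacing $e$ by $-e$ negates a row, which does not affect any law because $\mu$ is symmetric. Flipping $e_s$ permutes the pairs $\{e,-e\}$. Hence the contribution of a group $S'$ keeps its law when one pilot coordinate $s\in S'$ and all data coordinates change sign.

If $S'\ne S$, taking $s\in S'\setminus S$ flips only the coordinate $t$ within $V$. Composing two such flips changes the sign of any one coordinate in $S\cap S'$, and the coordinates in $S\setminus S'$ are zero. The groups are independent, so the claim follows.

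Consequently $G(a):=\mathbb E_v\prod_{s\in V}\sigma(v_s+a_s)$ vanishes whenever one coordinate of $a$ does. Integrating its mixed derivative gives
$$G(a)=a^V\int_{[0,1]^V}\mathbb E_v\prod_{s\in V}\sigma'(v_s+\theta_sa_s)\,d\theta=a^V\Big(\big(\tfrac2\pi\big)^{k/2}+O(\rho+\|a\|^2)\Big).$$

For a non-empty $B\subsetneq V$, the joint cumulant of $(a_s)_{s\in B}$ is zero. This is clear for odd $|B|$. For even $|B|$, it is a multiple of the sum over $e$ of a non-trivial even character. Thus $\mathbb E\,a^V$ equals the joint cumulant of all $k$ coordinates, which is $2^{k-2}\kappa_k\epsilon^{k-1}\delta\,b_{S,t}$. Since $\epsilon^2,\delta^2\le\rho$, we obtain
$$\mathbb E[y^V\mid b]=\big(\tfrac2\pi\big)^{k/2}2^{k-2}\kappa_k\,\epsilon^{k-1}\delta\,\big(b_{S,t}+O(\rho)\big). \tag{4}$$

The receiver averages $y^V$ over its antennas and divides by the prefactor in (4). Because $m_k^k=n_rT^{k-1}$,
$$\mathbb E(\hat b_{S,t}-b_{S,t})^2\lesssim\rho^2+\frac1{n_r\epsilon^{2k-2}\delta^2}=\rho^2+\rho^k\le2\rho^2,$$
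with a constant that does not depend on $c_0$.

*3) Achievable rate.* Lemma 1(b) gives $TC\ge m(T-\tau)(\log\frac1\rho-O(1))$. For small $c_0$, this implies $C\gtrsim s_k\log(m_k/\bar m)$. If $\bar m=m$, then $\bar m\le s_k/2$. If $\bar m=T$, then $\log(m_k/\bar m)\ge\frac\eta k\log T\gtrsim\log(2m_k)$. In both cases, (3) gives $C\gtrsim R_k$.

### B. Upper bound

The converse needs two lemmas. The first shows that weak antennas are seen only through the non-zero cumulant tensors, with constants independent of the dimension.

**Lemma 4.** *Fix $\theta,B>0$. There is an integer $K$ such that the following holds for large $T$. Let $X,X'$ have $T$ columns and any numbers of rows. Suppose that all rows have norm at most $2T^{-\theta}$, that $\|X\|_F,\|X'\|_F\le T$, and that $\|M_2(X)-M_2(X')\|_F\le T^{-B}$. Then the corresponding unquantized outputs satisfy*
$$W_2(u+z,u'+z)\lesssim T^{-B}+\sum_{k\in\mathcal A,\ 4\le k\le K}\|M_k(X)-M_k(X')\|_F,$$
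*with a constant depending only on $\mu,\theta,B$.*

**Lemma 5.** *For fixed $k\ge2$, the set $\{M_k(X):X\in\mathbb R^{n_t\times T},\ \|X\|_F^2\le\mathsf{snr}\,T\}$ can be covered by $2^{O(TR_k)}$ Frobenius balls of radius $O(\sqrt{TR_k/n_r})$.*

The proofs are in Appendices C and D. By joint convexity of the divergence, applied to an optimal coupling,
$$\mathrm{KL}(u+z\,\|\,u'+z)\lesssim W_2^2\big(u+z/\sqrt2,\ u'+z/\sqrt2\big)\le\|X-X'\|_F^2. \tag{5}$$

Let $k_0$ be the least element of $\mathcal A\setminus\{2\}$. Put $\theta:=\eta/(8k_0)$ and $B:=1/\eta$.

Suppose first that $n_t\le T^{1+4\theta}$. Then $R_{k_0}\ge4\theta n_t\log T$. Specifying $X$ to Frobenius accuracy $T^{-B}$ takes $O(n_tT\log T)$ bits, so (5) and Lemma 1(a) give $C\lesssim R$.

Otherwise, $R\ge s_{k_0}\ge T^{1+4\theta}$. Call a row *strong* if its norm exceeds $T^{-\theta}$, and *weak* otherwise. There are at most $\mathsf{snr}\,T^{1+2\theta}$ strong rows. Partition the inputs by specifying

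- the matrix of strong rows, to accuracy $T^{-B}$;
- the matrix $M_2$ of the weak rows, to accuracy $T^{-B}/4$;
- for each $k\in\mathcal A$ with $4\le k\le K$, a ball of Lemma 5 that contains the tensor $M_k$ of the weak rows.

The logarithm of the number of cells is $O(T^{2+2\theta}\log T+TR)=O(TR)$.

For two inputs in one cell, couple the strong rows through identical fading coefficients. Apply Lemma 4 to the weak rows multiplied by $\sqrt2$. By the first inequality in (5), the divergence is $O(T^{-2B}+TR/n_r)$. Lemma 1(a) gives $TC\lesssim TR$, which completes the proof of Theorem 2. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $\kappa_4\ne0$, $n_r\le T^9$ and $n_t\ge T^{3/4}n_r^{1/4}$. Then*
$$C\asymp T^{3/4}n_r^{1/4}.$$

*Proof.* Here $m_4\le d_4$, so $R_4\asymp m_4$. Also $R_k\lesssim m_k\le m_4$ for $k>4$, and $R_2\lesssim T\log T\lesssim m_4$. ∎

## V. Discussions

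### A. Gaussian vs. non-Gaussian fading

For Gaussian fading, the output law depends only on $M_2(X)$. Rounding this matrix in Lemma 1(a) gives $C=O(T\log T)$ throughout the range of Theorem 2. With enough transmit antennas, every other law in our class exceeds this by a power of $T$.

The cumulants take over one at a time. For example, let $\kappa_4\kappa_6\ne0$ and $n_t\ge n_r=T^\nu$, with $\nu$ fixed. Theorem 2 gives the following orders.

| Range | Order of $C$ |
|---|---|
| $1<\nu\le9$ | $T^{3/4}n_r^{1/4}$ |
| $9<\nu\le13$ | $T^3\log T$ |
| $13<\nu\le25$ | $T^{5/6}n_r^{1/6}$ |

On the plateau, the fourth-order tensor is fully used and the sixth-order tensor is still too noisy to add to the order of the rate. In all these regimes, pilots and one-bit outputs lose only a constant factor, even though $n_t\gg T$.

### B. Open problems and extensions

We have not identified the $O(1)$ term in Theorem 1 or the constants in Theorem 2. Our lower bounds weaken as the cumulants in use approach zero, so nearly Gaussian fading may need very large arrays to show a gain. We also do not know whether (2) is tight for every $n_t$ when a non-Gaussian law has a vanishing even cumulant of order at most $T$. Asymmetric, complex and spatially dependent fading are not covered.

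## Appendix

### A. Proof of Proposition 1

We use specialization and induction, in the manner of the Horace method of Alexander and Hirschowitz as applied in [10]. Two facts are used repeatedly.

- By lower semicontinuity, the generic rank of a family of linear conditions is at least the rank of any limit of linear combinations of these conditions.
- The condition $f(p)=0$ at a generic point, called a *simple point*, lowers the dimension of a non-zero space of polynomials by one.

A *double point* imposes $f(p)=0$ and $\nabla f(p)=0$. Let $\mathcal O_n$ be the space of odd multilinear polynomials in $n$ variables, of dimension $2^{n-1}$.

*1) Double points.* Put $\beta_3=\beta_4=1$ and $\beta_n=2\lfloor2^{n-2}/(n+1)\rfloor$ for $n\ge5$. We claim that $\beta_n$ generic double points impose independent conditions on $\mathcal O_n$. The proof adapts the halving argument of [14].

The map $f\mapsto x_1f(1/x_1,x_2,\dots,x_n)$ exchanges odd and even multilinear polynomials, constants included, and preserves generic double points. The claim is therefore the same for both parities. For $n=3,4$, it follows by testing $x_1,\dots,x_n$ and $x_1x_2x_3$ at $(1,\dots,1)$.

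For $n\ge5$, write $f=g+x_nq$. A double point at $(p,c)$ means
$$g(p)=q(p)=0,\qquad\nabla g(p)+c\nabla q(p)=0 .$$
Let $a:=\beta_n/2$. Take $c=0$ for $a$ points and $c\to\infty$ for the other $a$. Each of $g$ and $q$ then receives $a$ double points and $a$ simple points, that is, $a(n+1)\le2^{n-2}$ conditions. By induction, these are independent if $a\le\beta_{n-1}$.

For $n=5,6,7,8$, this inequality reads $1\le1$, $2\le2$, $4\le4$ and $7\le8$. For $n\ge9$, we have $2^{n-2}\ge n(n+1)$, so $\beta_{n-1}>2^{n-2}/n-2\ge a-1$. The claim follows.

*2) Second derivatives.* Assume Proposition 1 for $n$ variables, and write
$$2^{n-1}-1=an+s,\qquad0\le s<n. \tag{6}$$
Suppose that $s\le a$. We claim that, for generic points $p_i$ and directions $v_i$, the conditions
$$\nabla g(p_i)=0\quad(i\le a),\qquad\partial_{v_i}^2g(p_i)=0\quad(i\le s) \tag{7}$$
force $g=0$ in $\mathcal E_n$.

Let $G_i$ be the space defined by all the gradient conditions and the first $i$ second-derivative conditions. Then $\dim G_0=s$. If the claim fails, $G_i=G_{i-1}\ne0$ generically for some $i\le s$. Since $G_{i-1}$ does not depend on $v_i$, each of its members has zero Hessian at $p_i$.

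Fix the other parameters, and move $p_i=p$ in a small ball on which these properties hold and $\dim G_{i-1}(p)$ is constant. Take a smooth section $g_p\in G_{i-1}(p)$, and let $\dot g_p$ be its derivative with respect to $p$ in any direction. Differentiating $\nabla g_p(p)=0$ gives $\nabla\dot g_p(p)=0$, because the Hessian vanishes. The other conditions do not involve $p$, so $\dot g_p\in G_{i-1}(p)$.

The space $G_{i-1}(p)$ is therefore constant. Its members have zero gradient on a ball and no constant term, so they vanish. This contradiction proves the claim.

*3) Induction step.* Let $T=n+1$ and write $f=g+x_Tq$, with $g\in\mathcal E_n$ and $q\in\mathcal O_n$. The condition $\nabla f(p,c)=0$ reads
$$q(p)=0,\qquad\nabla g(p)+c\nabla q(p)=0. \tag{8}$$
We use three specializations.

- *Type I*, $c=0$: this gives $\nabla g(p)=0$ and a simple point for $q$.
- *Type II*, $c\to\infty$: this gives a double point for $q$.
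- *Type III*, the pair $(p,0)$ and $(p+\epsilon v,c)$, with $\epsilon\to0$ and then $c\to0$: this gives $\nabla g(p)=0$, $\partial_v^2g(p)=0$ and a double point for $q$.

To verify Type III, note that the first point supplies $\nabla g(p)$ and $q(p)$. The difference of the two gradient conditions, divided by $c$, tends to $\nabla q(p)$ as $\epsilon\to0$. The last condition comes from
$$\frac1\epsilon\Big[\partial_v(g+cq)(p+\epsilon v)-\partial_vg(p)-c\,\frac{q(p+\epsilon v)-q(p)}\epsilon\Big]\ \longrightarrow\ \partial_v^2g(p)+\frac c2\,\partial_v^2q(p).$$

With $a,s$ as in (6), suppose that
$$s\le a,\qquad s\le m-a\le\beta_n. \tag{9}$$
Use $a-s$ points of Type I, $m-a-s$ points of Type II and $s$ pairs of Type III. The conditions on $g$ are those in (7), which form a square invertible system. Those on $q$ are $m-a$ double points and $a-s$ simple points, which have maximal rank by step 1. The total rank is thus $\min\{mT,N\}$.

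It suffices to treat $m=\lfloor N/T\rfloor$ and $m=\lceil N/T\rceil$. For $n\ge10$, we have $2^{n-1}\ge4n(n+1)$. This gives $a\ge n$ and
$$n\le\frac{2^n}{n+1}-\frac{2^{n-1}}n-1\le m-a\le\frac{2^n}{n+1}-\frac{2^{n-1}}n+2\le\frac{2^{n-1}}{n+1}-2\le\beta_n,$$
so (9) holds. It also holds in the following cases.

| $T$ | 4 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $(a,s)$ | (1,0) | (3,0) | (5,1) | (9,0) | (15,7) | (28,3) |
| $m$ | 1, 2 | 5 | 9 | 15, 16 | 28, 29 | 51, 52 |
| $\beta_{T-1}$ | 1 | 2 | 4 | 8 | 14 | 24 |

*4) Remaining cases.* For $T=2,3$, the single point $(1,\dots,1)$ gives rank $N$. For $T=6$, five points leave a one-dimensional kernel, which a sixth generic point removes.

Only $T=5$, $m=3$ is left. Take a Type II point at $(1,1,1,1)$, a Type I point at $w=(1,2,1,2)$, and the point $(p,c)=(1,1,0,0,1)$. The first point gives
$$q=\sum_{t=1}^4\lambda_t\big(x_t+x^{[4]\setminus\{t\}}\big),\qquad\sum_t\lambda_t=0 .$$
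With $\bar x_t:=x_t/w_t$, the second gives $q(w)=0$ and
$$g=A_1(\bar x_1\bar x_2+\bar x_3\bar x_4)+A_2(\bar x_1\bar x_3+\bar x_2\bar x_4)+A_3(\bar x_1\bar x_4+\bar x_2\bar x_3)-(A_1+A_2+A_3)\,\bar x^{[4]} .$$
At the third point, (8) includes
$$\lambda_1+\lambda_2=\lambda_1+A_1/2=\lambda_2+A_1/2=0 .$$
Thus $\lambda_1=\lambda_2=A_1=0$ and $q=\lambda_3(x_3-x_4)(1-x_1x_2)$. Now $q(w)=0$ forces $q=0$. The last two equations of (8) become $A_2+A_3/2=A_2/2+A_3=0$, so $g=0$. The rank is therefore 15. ∎

### B. Proof of Lemma 3

Let $K$ be the least element of $\mathcal A$ with $K\ge T$, and let $l:=|\mathcal A\cap[K]|\le\lceil T/2\rceil$. For $\lambda\in\mathbb R^N$, define
$$G_{\lambda,X}(a):=\sum_S\lambda_S\,\mathbb E\prod_{t\in S}\sigma(u_t+a_t).$$
All odd Taylor coefficients of $\sigma$ are non-zero. Hence the degree-$K$ part of $\prod_{t\in S}\sigma(a_t)$ is non-zero, and each of its monomials has support exactly $S$. The map $\lambda\mapsto\nabla^KG_{\lambda,X}(0)$ is therefore injective at $X=0$. By continuity, there is $0<\delta<\sqrt{\mathsf{snr}}$ such that it is injective whenever $X$ has at most $lN$ rows and $\|X\|_F<\delta$.

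Let $r_m$ be the largest rank of $F$ over inputs with $m$ rows and $\|X\|_F<\delta$. It is non-decreasing in $m$. It suffices to show that $r_{m+l}>r_m$ whenever $r_m<N$ and $m+l\le lN$.

Suppose instead that $r_{m+l}=r_m<N$, and let $X$ attain $r_m$. Append $l$ zero rows. The rank is maximal at this input, hence constant nearby. By the constant rank theorem, there is a smooth function $\Theta$, with $\lambda:=\nabla\Theta(F(X))\ne0$, such that $\Theta\circ F$ vanishes near this input.

Choose $v$ with $\partial_v^KG_{\lambda,X}(0)\ne0$, and let the new rows be $b_1v,\dots,b_lv$. The cumulants of $\sum_jb_jh_j$ are $\pi_k(b):=\kappa_k\sum_jb_j^k$. Its $k$-th moment is $\pi_k$ plus a polynomial in the lower cumulants. The degree-$K$ Taylor part of $\Theta\circ F$ in $b$ is thus
$$\frac{\partial_v^KG_{\lambda,X}(0)}{K!}\,\pi_K(b)+\text{a polynomial in }\{\pi_k(b):k\in\mathcal A,\ k<K\}.$$
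The $l$ polynomials $\pi_k$, $k\in\mathcal A\cap[K]$, are algebraically independent, because their Jacobian is a non-zero multiple of the generalized Vandermonde determinant $\det(b_j^{k-1})$. The displayed expression cannot vanish identically, a contradiction. ∎

### C. Proof of Lemma 4

We approximate each output by a vector built from many i.i.d. entries, and then exchange these entries one at a time.

Call a total variation error *negligible* if it is $O(T^{-4B-4})$. Every output vector below has $\mathbb E\|\cdot\|^4\lesssim T^4$. A maximal coupling therefore turns a negligible error into an error $O(T^{-B})$ in $W_2$. Choose an even $K\ge4$ with $\theta(K-1)\ge4B+6$, so that
$$\sum_j\|x_j\|^{K+1}\lesssim T^{-4B-4}. \tag{10}$$

*1) Very short rows.* For each row with $\|x_j\|\le T^{-2B-3}$, replace $h_j$ by a standard Gaussian variable. Three moments agree, so Taylor expansion of the noise density bounds the cost by $O(\|x_j\|^4)$ in total variation. The total cost is negligible. These rows contribute only $O(T^{-4B-4})$ to each $M_k$ with $k\ge4$.

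Absorb them into the noise, whose covariance becomes $\Sigma_0\succeq I$. There remain $J\le T^{4B+8}$ rows. Do the same for $X'$. The output covariances $\Sigma:=I+M_2(X)$ and $\Sigma':=I+M_2(X')$, computed from the original inputs, are unchanged.

*2) An auxiliary variable.* Let $\mathrm{He}_k$ be the monic Hermite polynomials. Choose $c>0$ such that $1+c\,\mathrm{He}_{K+2}$ is strictly positive. For a large constant $\Lambda\ge4e$, the polynomial
$$1+c\,\mathrm{He}_{K+2}+\sum_{k=4}^K\frac{\kappa_k}{k!}\Lambda^{3-k}\,\mathrm{He}_k$$
is also positive. It is then a probability density with respect to $\mathcal N(0,1)$. Let $\xi/\Lambda$ have this density, and put $p:=\Lambda^{-3}$. The variable $\xi$ is symmetric, and
$$\mathbb Ee^{s\xi}=e^{\Lambda^2s^2/2}\Big(1+\frac{\psi(s)}p\Big),\qquad\psi(s):=\sum_{k=4}^K\frac{\kappa_k}{k!}s^k+c\Lambda^{K-1}s^{K+2}. \tag{11}$$

For a finite list $\mathbf v=(v_i)$ of vectors and a matrix $\Gamma$, define
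$$w(\mathbf v,\Gamma):=\sum_i\xi_iv_i+\Big(\Gamma-\Lambda^2\sum_iv_iv_i^{\mathsf T}\Big)_+^{1/2}g .$$
Here the $\xi_i$ are independent copies of $\xi$, the vector $g$ is an independent standard Gaussian, and $(\cdot)_+$ is the positive part.

The matrix Chernoff bound [15] has the following consequence. A sum of independent positive semidefinite $T\times T$ matrices of norm at most $r$, whose mean has norm at most $1/(4e)$, has norm above $1/2$ with probability at most $T2^{-1/(2r)}$.

Suppose that the $v_i$ are independent, $\|v_i\|\le2T^{-\theta}$, $\Gamma\succeq I$ and $\mathbb E\sum_iv_iv_i^{\mathsf T}\preceq p\Gamma$. Conjugating by $\Gamma^{-1/2}$, we get
$$\Gamma-\Lambda^2\sum_iv_iv_i^{\mathsf T}\succeq\tfrac12I \tag{12}$$
except with probability $T2^{-T^{2\theta}/(8\Lambda^2)}$. This is smaller than every negative power of $T$. The bound extends to Poisson lists by binomial approximation.

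*3) Representation of the output.* Let $\mathbf v$ contain $\ell_j$ copies of $x_j$, where the $\ell_j$ are independent $\mathrm{Poisson}(p)$ variables. We show that $u+z$ and $w(\mathbf v,\Sigma)$ differ negligibly, using Lindeberg's replacement method with the hybrids
$$\sum_{i>j}h_ix_i+w\Big(\mathbf v_{\le j},\ \Sigma_0+\sum_{i\le j}x_ix_i^{\mathsf T}\Big),\qquad 0\le j\le J.$$
Here $\mathbf v_{\le j}$ consists of the copies of the first $j$ rows.

Condition on $\mathbf v_{\le j-1}$, and assume (12) for hybrid $j-1$. We can then split off an independent $\mathcal N(0,I/2)$ component. Put $r:=\|x_j\|$. Outside the event $\Lambda^2\ell_jr^2>1/4$, comparing hybrids $j-1$ and $j$ reduces to comparing, along $x_j$, the scalar mixtures of
$$\mathcal N\big(rh_j,\tfrac12\big)\qquad\text{and}\qquad\mathcal N\Big(r\sum_{i\le\ell_j}\xi_i,\ \tfrac12+(1-\Lambda^2\ell_j)r^2\Big).$$

Expand both conditional densities in $r$ to order $K$. The $L^1$ remainders are at most $r^{K+1}$ times a polynomial in $|h_j|$, $\ell_j$ and $\sum_i|\xi_i|$, so their means are $O(r^{K+1})$. The excluded event has probability smaller than every power of $r$. By Cauchy-Schwarz, the same holds for its contribution to the averaged Taylor coefficients.

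Put $s=\mathrm i\omega r$. By (11), the Fourier transforms of the two averaged Taylor polynomials are the order-$K$ truncations in $s$ of
$$e^{-\omega^2/4}\,\mathbb Ee^{sh_j}\qquad\text{and}\qquad e^{-\omega^2/4}\,e^{s^2/2+\psi(s)}.$$
They coincide. Summing over $j$, and using (10) and a union bound for (12), gives a negligible total error.

Now replace the Poisson list by $L$ i.i.d. entries, each equal to $x_j$ with probability $p/L$ for every $j$, and to zero otherwise. The binomial-Poisson approximation costs at most $J^2/L$. We take $L:=\lceil T^{12B+20}\rceil$, which makes this negligible. Represent $u'+z$ in the same way, with $\Sigma'$.

*4) Exchange of the entries.* Keep $\Sigma$ fixed, and switch the $L$ entries one by one from the law built on $X$ to the law built on $X'$. Since $M_2(X),M_2(X')\preceq\Sigma$, the bound (12) applies to the other $L-1$ entries at every step.

When (12) holds for them, the output is a common independent term plus $w(v_i,I/2)$. By (11), the law $\nu$ of this last vector has moment generating function
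$$s\mapsto e^{\|s\|^2/4}\Big(1+\frac1L\sum_j\psi(\langle s,x_j\rangle)\Big).$$
Thus $\nu=(1+q/L)\gamma$, where $\gamma=\mathcal N(0,I/2)$ and $q$ is a polynomial. Define $\nu'$ and $q'$ likewise from $X'$.

For a symmetric tensor $M$, the term $\langle M,s^{\otimes k}\rangle$ corresponds to a Hermite polynomial of $L^2(\gamma)$ norm $\sqrt{2^kk!}\,\|M\|_F$. Using (10) for the term of degree $K+2$,
$$\|q-q'\|_{L^2(\gamma)}\lesssim\Delta:=T^{-B}+\sum_{k\in\mathcal A,\ 4\le k\le K}\|M_k(X)-M_k(X')\|_F .$$

Peyre's inequality [16, Theorem 1] states that
$$W_2(\nu,\nu')\le2\sup\Big\{\int f\,d(\nu-\nu'):\int\|\nabla f\|^2d\nu\le1\Big\}.$$
The entry $v_i$ is zero with probability at least $1/2$, so $\nu\ge\gamma/2$. The Gaussian Poincaré inequality then gives $\operatorname{Var}_\gamma f\le1$ for every admissible $f$. Hence $W_2(\nu,\nu')\lesssim\Delta/L$.

When (12) fails, use any coupling. By the fourth-moment bound, its contribution is smaller than every negative power of $T$. The triangle inequality over the $L$ steps gives a total distance $O(\Delta)$.

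Finally, replace $\Sigma$ by $\Sigma'$. When (12) holds for the final list, both Gaussian covariances dominate $I/4$. Their square roots then differ by $O(\|\Sigma-\Sigma'\|_F)=O(T^{-B})$ in Frobenius norm. The exceptional event is treated as before. ∎

### D. Proof of Lemma 5

Write $m:=m_k$ and $s:=s_k$. Rescale $X$ so that the constraint becomes $\|X\|_F^2\le m$. This multiplies $M_k$ by a constant times $\sqrt{n_r/T}$. By (3), it suffices to find $2^{O(Ts\log(2m/s))}$ balls of radius $O(\sqrt s)$.

Let $\mathcal B$ be the convex hull of the tensors $v_1\otimes\dots\otimes v_k$ with $\|v_i\|\le1$. The unit sphere has a $1/2$-net $\mathcal V$ of size at most $5^T$, and the unit ball lies in $2\operatorname{conv}\mathcal V$. Hence $\mathcal B$ lies in the convex hull of at most $5^{kT}$ tensors of norm $2^k$. Averaging $l$ random vertices, as in Maurey's method [17], shows that
$$\mathcal B\text{ is covered by }5^{kTl}\text{ balls of radius }2^k/\sqrt l. \tag{13}$$

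Suppose that $s=n_t$ or $s=m$, and let $l:=\lceil s\rceil$. Order the rows by decreasing norm. For $j\le l$, the row $x_j$ lies in the ball of radius $r_j:=\sqrt{2m/j}\ge1$. Round it to a point $\hat x_j$ of an $r_j^{1-k}$-net of this ball. The logarithm of the number of choices is at most
$$T\sum_{j\le l}\log(3r_j^k)\lesssim Ts\log(2m/s).$$
Telescoping gives $x_j^{\otimes k}-\hat x_j^{\otimes k}\in k\mathcal B$.

Further rows exist only if $s=m$. They then have norm at most one, so their total contribution lies in $s\mathcal B$. Thus $M_k(X)-\sum_{j\le l}\hat x_j^{\otimes k}$ lies in $O(s)\mathcal B$, and (13) finishes these two cases.

It remains to treat $s=T^{k-1}<\min\{n_t,m\}$. Apply the case $s=m$ to $\sqrt{s/m}\,X$ and scale back. This gives $2^{O(Ts)}$ balls of radius $O((m/s)^{k/2}\sqrt s)$. The tensor space has dimension $T^k=Ts$. By a volume comparison, each of these balls is covered by $2^{O(Ts\log(2m/s))}$ balls of radius $\sqrt s$. ∎
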